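\documentclass{article}
\usepackage{natbib,amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}
\newenvironment{prooftitle}[1]{\medskip\noindent\textsc{#1}\par\nopagebreak\noindent}{\hfill$\Box$\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Op}{O_{\prec}}

\title{The log-concave maximum likelihood estimator outperforms the optimal-bandwidth kernel estimator in dimensions five to nine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $\hat f_n$ be the log-concave maximum likelihood estimator based on $n$ observations from a smooth, strongly log-concave density on $\R^d$, such as a normal density. We prove that for $5\le d\le 9$ its mean integrated squared error is smaller, by a power of $n$, than that of the Gaussian kernel estimator with the best possible bandwidth matrix. In every dimension $d\ge5$ we show that its error in the supremum norm is at most $n^{-5/(4d)+o(1)}$, and that away from the tails every simplex of its `tent' has diameter at most $n^{-1/d+o(1)}$. When $d=5$, the estimator therefore attains the minimax exponent for H\"older smoothness $5/2$, although its logarithm is piecewise affine and it has no tuning parameter. The explanation is that overfitting at the scale of the spacing between observations acts at larger scales as a roughness penalty. The proof makes this precise by deriving a fourth-order elliptic equation for local averages of $\log\hat f_n$.

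\bigskip
\noindent{\bf Keywords:} Adaptation, convex order, kernel density estimation, log-concavity, maximum likelihood estimation, stochastic homogenisation
\end{abstract}

\section{Introduction}
\label{Sec:Intro}

The usual benchmark in multivariate density estimation is the kernel estimator with a non-negative kernel. For a smooth density on $\R^d$ and an optimally chosen bandwidth matrix, its mean integrated squared error (MISE) is of order $n^{-4/(d+4)}$ \citep[Chapter~4]{WJ1995}. The optimal matrix depends on the unknown density, so this benchmark is that of an oracle.

\citet{CSS2008} introduced an alternative that requires no bandwidth. They proved that the likelihood has a unique maximiser $\hat f_n$ among log-concave densities on $\R^d$, that $\log\hat f_n$ is a `tent function', affine on each simplex of a triangulation of the convex hull of the data, and that it can be computed. In their simulations, with $d=2$ and $3$, it had smaller MISE than the oracle kernel estimator once the sample was moderately large. They took this as a sign that it adapts to the smoothness of the true density.

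Theory has given little reason to expect such behaviour, least of all in higher dimensions. The class of convex functions is too large for the entropy integral to converge when $d>4$, and in such situations minimum contrast estimators can be suboptimal \citep{BM1993,KGGS2024}. Thus \citet[Section~2.6]{SW2010} conjectured that for $d>4$ the pointwise error of $\hat f_n$ is of order $n^{-1/d}$, which is worse than that of a kernel estimator.

In this paper, we show that at smooth, strongly log-concave densities the estimator does much better than this. In Section~\ref{Sec:Uniform} we give the uniform rate $n^{-5/(4d)+o(1)}$ for all $d\ge5$, and describe the tent down to the scale $n^{-1/d}$. In Section~\ref{Sec:Kernel} we show that
\[
\mathrm{MISE}(\hat f_n)\le n^{-\beta_d+o(1)},\qquad \beta_d=\min\Bigl(\frac4{d+3},\frac{17}{6d}\Bigr).
\]
As Table~\ref{Table:Rates} shows, $\beta_d$ exceeds the exponent of the oracle kernel estimator for $5\le d\le9$.

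\begin{table}[h]
\caption{\label{Table:Rates}Exponents $\beta$ in squared-error rates $n^{-\beta+o(1)}$.}
\centering
\begin{tabular}{lcccccc}
 & $d=5$ & $6$ & $7$ & $8$ & $9$ & $10$\\
$\hat f_n$, worst case in Hellinger loss & .333 & .286 & .250 & .222 & .200 & .182\\
Convex least squares, quadratic on a cube & .500 & .417 & .357 & .313 & .278 & .250\\
Kernel estimator, optimal bandwidth & .444 & .400 & .364 & .333 & .308 & .286\\
$\hat f_n$, bound of Theorem~\ref{Thm:MISE} & .500 & .444 & .400 & .354 & .315 & .283
\end{tabular}
\end{table}

The mechanism, developed in Section~\ref{Sec:Effective}, is informally as follows. When $d\ge5$, most of the likelihood gained by overfitting comes from the scale of single observations. The gain available in a region depends on the average curvature $H$ of $-\log\hat f_n$ there, and by affine invariance it is proportional to $n^{-2/d}(\det H)^{1/d}$. This is a concave function of $H$, so the estimator loses likelihood if its average curvature oscillates. It therefore behaves like a smoothing spline with bandwidth $n^{-1/(2d)}$, whose equivalent kernel is of fourth order.

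There is by now a substantial literature on the risk of $\hat f_n$. Its worst-case squared Hellinger risk for $d\ge2$ is $n^{-2/(d+1)}$ up to logarithms \citep{KS2016,KDR2019}. \citet{FGKS2021} proved adaptation results for $d\le3$, including the kernel rate $n^{-4/7}$, up to logarithms, at trivariate normal densities. The work closest to ours is that of \citet{CZ2026}, on bounded convex least squares regression with uniform design on a cube. At a strongly convex function with Lipschitz Hessian they show that the integrated squared risk is $n^{-5/(2d)+o(1)}$ for $d\ge5$. This beats $n^{-4/(d+4)}$ for $d=5,6$, and fails to do so for $d\ge7$ because of the error near the boundary. The functional $(\det H)^{1/d}$, a positive semidefinite dual variable, averaging over translations and an iteration over scales all appear in their argument. Apart from treating the density problem, we go further in two respects. Our estimates hold uniformly in space and at all scales, which requires a regularity theory for the estimator itself; and our risk bound passes the exponent $5/(2d)$ for every $d\ge6$. The general plan of the regularity theory comes from quantitative homogenisation \citep{AS2016,AKM2019} and its counterpart for optimal matching \citep{GHO2021}.

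Section~\ref{Sec:Discussion} discusses what remains open. Appendix~\ref{Sec:Glossary} collects the standard facts that we use. Proofs are in Appendix~\ref{Sec:Proofs}, apart from the first part of the proof of Theorem~\ref{Thm:Uniform}, which sets up notation needed throughout.

\section{Uniform accuracy and structure of the maximum likelihood estimator}
\label{Sec:Uniform}

Let $X_1,\ldots,X_n$ be independent with density $f_0=e^{-v_0}$, and write $\hat f_n=e^{-\hat v}$. Let $P$, $\hat P$ and $P_n$ be the true, fitted and empirical distributions. We fix $\kappa\ge2$ and assume throughout:
\begin{description}
\item[(A1):] $d\ge5$, the function $v_0$ is minimised at the origin, and its Hessian $A=D^2v_0$ satisfies $\kappa^{-1}I\le A(x)\le\kappa I$ and $|A(x)-A(x')|\le\kappa|x-x'|^{1/2}$ for all $x,x'$.
\end{description}
After a translation, this covers every non-degenerate normal density. It also covers mixtures of $N_d(0,I)$ and $N_d(\mu,I)$ with $|\mu|<2$.

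We use the notation of \citet{EKY2013}: $Z\prec Z'$, or $Z=\Op(Z')$, means that for all $\tau,D>0$ and all large $n$, we have $|Z|\le n^\tau Z'$ with probability at least $1-n^{-D}$. If the variables depend on a location or a scale, the inequality is to hold simultaneously for all of these. The threshold for $n$ depends on $f_0$ only through $d$ and $\kappa$. For deterministic quantities, $\prec$ is inequality up to a factor $n^{o(1)}$. A term is \emph{negligible} if it is $\Op(n^{-D})$ for every $D$, and $r\ll r'$ means that $r'/r$ exceeds a fixed positive power of $n$.

Let $\cD=\{x:f_0(x)\ge n^{-3/(2d)}\}$, let $\cD_j$ be the set of points within distance $j$ of $\cD$, and put
\[
U=\hat v-v_0=\log(f_0/\hat f_n),\qquad \epsilon_x=\{nf_0(x)\}^{-1/d}.
\]
Thus $\epsilon_x$ is the typical spacing of the observations near $x$. On $\cD_j$ we have $|\nabla v_0|\lesssim\sqrt{\log n}$, so $f_0$ varies by a factor $n^{o(1)}$ over bounded distances.

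\begin{thm}
\label{Thm:Uniform}
Assume \textbf{(A1)} and fix $j$. For $x\in\cD_j$ and $|x-x'|\le1$:
\begin{enumerate}
\item[(a)] $|U(x)|\prec\epsilon_x^{5/4}$ and $|\nabla U(x)|\prec\epsilon_x^{3/4}$;
\item[(b)] $|\nabla U(x)-\nabla U(x')|\prec\epsilon_x^{1/2}(\epsilon_x+|x-x'|)^{1/2}$;
\item[(c)] every segment through $x$ on which $\log\hat f_n$ is affine has length $\Op(\epsilon_x)$.
\end{enumerate}
Here any choice of subgradients of $\hat v$ is allowed. Moreover,
\[
\sup_{x\in\R^d}|\hat f_n(x)-f_0(x)|\prec n^{-5/(4d)},\qquad \E\int(\hat f_n-f_0)^2\prec n^{-5/(2d)}.
\]
\end{thm}

By (b), a smooth average of the Hessian of $\log\hat f_n$ over a ball of radius $r\ge\epsilon_x$ is within $\Op\{(\epsilon_x/r)^{1/2}\}$ of the same average for $\log f_0$. By (c), the tent rests on $n^{1-o(1)}$ of its $n$ poles.

\medskip\noindent\textsc{First Part of Proof}. We begin by rewriting the optimality conditions. For matrices, let $M:G=\tr(M^TG)$, and define
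\[
\Phi_\psi(M,w)=\int M:(2\nabla\psi\otimes\nabla w+wD^2\psi).
\]

\begin{prop}
\label{Prop:Dual}
There is an integrable, positive semidefinite matrix function $\MM$, supported on the convex hull of the data, with $\int\tr\MM\le P_n|x|^2$ and $\dv\dv\MM=P_n-\hat P$. If $\psi\ge0$ is $C^2$, and $w$ satisfies $D^2w\ge-\Sigma$ near the support of $\psi$ for a continuous matrix function $\Sigma$, then
\begin{equation}
\label{Eq:KKT}
\int\psi w\,d(P_n-\hat P)\ge-\int\psi\,\MM:\Sigma+\Phi_\psi(\MM,w).
\end{equation}
Equality holds if $w=\hat v-V$ and $\Sigma=D^2V$ with $V\in C^2$. Also $P_n\hat v=\hat P\hat v$, and for any log-concave density $f=e^{-v}$,
\begin{equation}
\label{Eq:Strong}
P_n(v-\hat v)\ge\hat P(v-\hat v)\ge\int(\hat f_n^{1/2}-f^{1/2})^2.
\end{equation}
\end{prop}

The next proposition gives the rate $n^{-1/d}$, from which we start.

\begin{prop}
\label{Prop:Apriori}
Each moment of $\sup\hat f_n$ is bounded for large $n$, and $\int(\hat f_n^{1/2}-f_0^{1/2})^2\prec n^{-2/(d+1)}$. For $x\in\cD_j$ we have $|U(x)|\prec\epsilon_x$, and the mean of $\tr\MM$ over $B(x,\epsilon_x^{1/2})$ is $\Op\{f_0(x)\epsilon_x^2\}$.
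\end{prop}

We now magnify around a \emph{base point} $x\in\cD_j$, so that the data have unit intensity and the true Hessian is $I$. Define $\Lambda\asymp\epsilon_x^{-1/2}$ and $T$ by
\[
\Lambda^{-4}=\{\det A(x)\}^{1/d}\epsilon_x^2,\qquad T=\Lambda^{-2}A(x)^{-1/2},
\]
and in the coordinate $y$ of the point $x+Ty$ set
\begin{gather*}
v(y)=\Lambda^4\{\hat v(x+Ty)-v_0(x)-\nabla v_0(x)\cdot Ty\},\qquad u(y)=v(y)-|y|^2/2,\qquad H=D^2v,\\
M(y)=f_0(x)^{-1}T^{-1}\MM(x+Ty)T^{-1},\qquad \lambda(y)=f_0(x+Ty)/f_0(x).
\end{gather*}
Let $\xi$ be the image of $n(P_n-P)$, and let $F(y)=\lambda(y)\{1-e^{-U(x+Ty)}\}$. Then $\dv\dv M=\xi+F$, and (\ref{Eq:KKT}) holds with $\xi+F$ and $M$ in place of $P_n-\hat P$ and $\MM$.

Fix a small $\gamma>0$, and put
\[
\omega=n^\gamma,\qquad \Lambda_*=\Lambda/\omega^{10},\qquad \iota=\omega^3/\Lambda .
\]
Since $\Lambda\ge n^{1/(3d)}$, we can make $\omega$ as small a power of $\Lambda$ as we wish. We work in a \emph{window} $|y|\le C\omega^2\Lambda$, and set $u,M,\xi,F$ to zero outside it. Each step of the proof gives its conclusion in a window with $C$ reduced by a constant. The number of steps is bounded in terms of $\gamma$ and $d$, so we start with $C$ large and do not mention this again. Suprema and infima over $y$ refer to the current window.

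As in Appendix~\ref{Sec:Glossary}, $g_r=\varphi_r*g$ is a smooth local average of $g$ at scale $r$, and $S_r$ is a smooth Fourier cut-off at frequency $1/r$. The quantity to be controlled is
\[
\delta(r)=\sup_y|D^2u_r(y)|+\inf_{c\in\R}\sup_y|M_r(y)-cI|.
\]
By \textbf{(A1)}, $u(y)-\Lambda^4U(x+Ty)=O(\Lambda^{-1}|y|^{5/2})$. Hence Proposition~\ref{Prop:Apriori}, convexity and Bernstein's inequality give
\begin{equation}
\label{Eq:Window}
\begin{gathered}
|u|\prec\Lambda^2,\qquad |\nabla u|\prec\Lambda,\qquad |M_\Lambda|+\delta(\Lambda)\prec1,\qquad |\lambda-1|\le\iota,\\
|F|\prec\Lambda^{-2},\qquad F=\Lambda^{-4}u+\Op(\omega^5\Lambda^{-5/2}),\qquad |\xi_r|+|S_r\xi|\prec r^{-5/2}\quad(1\le r\le\Lambda).
\end{gathered}
\end{equation}
The rest of the proof consists of showing that $\delta(r)$ is at most of order $r^{-1/2}$, up to powers of $\omega$. The steps are stated in the next section.

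\section{The effective equation}
\label{Sec:Effective}

\subsection{Transplanting the fine structure}

Let $\mathcal A=\{e^Z:Z=Z^T,\ \tr Z=0,\ \|Z\|_{\rm op}\le1\}$. For a positive semidefinite matrix $G$, put
\[
t(G)=d^{-1}\tr G,\qquad G^\circ=G-t(G)I,\qquad m(G)=\min_{A_1\in\mathcal A}d^{-1}A_1:G.
\]
Near multiples of the identity, $m(G)=(\det G)^{1/d}$. Given scales $1\ll\ell\ll L\le\Lambda_*$, define
\[
\cE=-\{(u-S_\ell u)\xi\}_L,\qquad c_L=\inf_y m(M_L(y)).
\]
Thus $\cE(y)$ measures the likelihood gained near $y$ by fitting the noise at scales below $\ell$. By concentration of measure, a gain that is available at one place is also available at any other, even after a volume-preserving linear map. The dual variable at the second place must then account for it. This gives the following inequality, in which primes refer to a second window whose base point is within $1/\log n$ of the first. The two windows may coincide.

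\begin{prop}
\label{Prop:Transplant}
Suppose that one of the following holds in both windows, and define $\eta$ accordingly:
\begin{enumerate}
\item[(a)] $\delta(r_0)\prec1$ for some $r_0\in[L,\Lambda]$ with $(r_0/L)^d\le L^{1/2}$, and $\eta=(r_0/L)^{2d}\ell/L+r_0^2\ell^{-5/2}$;
\item[(b)] $\delta(L)\prec1$ and $r\delta(r)^2\prec\Gamma$ for $1\le r\le\ell$, where $\Gamma\ge1$, and $\eta=(\Gamma+L^2/\ell^2)/L$.
\end{enumerate}
Then $1\prec c_L\prec1$, and for all $y,y'$,
\begin{equation}
\label{Eq:TwoPoint}
\cE(y)\le d\,m(M'_L(y'))\,m(H_L(y))+\Op(\eta).
\end{equation}
In particular, $\cE\le d\,c_L\,m(H_L)+\Op(\eta)$.
\end{prop}

\subsection{Linearisation}

We shall see that (\ref{Eq:TwoPoint}) forces $M_L$ to be close to $c_L(\det H_L)^{1/d}H_L^{-1}$. The remainder in the linearised form of this relation is
\[
N=M_L-c_LI+c_LH_L^\circ .
\]
Since $\dv\dv H^\circ=(1-1/d)\Delta^2u$, averaging the equation $\dv\dv M=\xi+F$ gives
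\begin{equation}
\label{Eq:Effective}
c_L(1-1/d)\Delta^2u_L+\Lambda^{-4}u_L=-\xi_L+\dv\dv N+\Op(\omega^5\Lambda^{-5/2}).
\end{equation}
Without the last two terms, this is the equation of a smoothing spline with bandwidth $\Lambda$.

For $L\le R\le\omega\Lambda$, let $\chi$ be the exponentially decaying probability weight of width $R$ defined in Appendix~\ref{Sec:Glossary}, with any centre. Let $\tilde u$ be $u$ minus any affine function, and let $\sup|\tilde u|$ be taken over the ball of radius $2R\log^2n$ about that centre. Following \citet{CET1994}, we use the local covariance $[g,h]=(gh)_L-g_Lh_L$, and put
\[
\mathcal R=\ell^{-5/2}\sup|\tilde u|+\int\chi\,\bigl\{|[\tilde u,F]|+R^{-1}|[M,\nabla u]|+R^{-2}|[M,\tilde u]|\bigr\}.
\]

\begin{prop}
\label{Prop:Linear}
Assume the conditions of Proposition~\ref{Prop:Transplant}, and write $c=c_L$.
\begin{enumerate}
\item[(a)] The functions $g_M=t(M_L)-c$ and $g_H=t(H_L)-m(H_L)$ are non-negative, and
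\[
d\int\chi\,(g_M+cg_H)+\int\chi_L\tilde uF\le\Phi_{\chi_L}(M-cI,\tilde u)+\Op(\eta+\ell^{-5/2}\sup|\tilde u|).
\]
\item[(b)] $\int\chi\,M_L:H_L=\int\chi\,\cE+\Op(\mathcal R)$. If $\delta(L)\prec n^{-a}$ for some fixed $a>0$, then
\[
\int\chi|N|^2\prec\delta(L)^4+\eta+\mathcal R .
\]
\item[(c)] Let $\|g\|$ denote either $\sup|g|$, or the supremum of $\int\chi|g|$ over all centres. Then
\[
\|M_L-cI\|+\|D^2u_L\|+\Lambda^{-1}\|\nabla u_L\|+\Lambda^{-2}\|u_L\|\prec\|N\|+L^{-1/2}.
\]
\end{enumerate}
\end{prop}

\subsection{Iteration over scales}

We use these estimates twice. The first pass runs from large scales to small ones, and rules out creases in the tent.

\begin{prop}
\label{Prop:Down}
There exists $a=a(\gamma,d)>0$ such that $\delta(r)\prec n^{-a}$ for $\omega\le r\le\Lambda$.
\end{prop}

Once this is known, the main error terms are products of a fluctuation of $M$ and a fluctuation of $\nabla u$. A second pass, from small scales to large ones, exploits this.

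\begin{prop}
\label{Prop:Up}
We have $\delta(r)\prec\omega^{d+4}r^{-1/2}$ for $1\le r\le\Lambda_*$. For two base points within $1/\log n$ of each other, the minimising constants $c$ in the definitions of $\delta(\Lambda_*)$ differ by $\Op(\omega^{d+10}\Lambda^{-1/2})$.
\end{prop}

\section{Comparison with kernel estimators}
\label{Sec:Kernel}

Theorem~\ref{Thm:Uniform} improves on the kernel rate when $d=5$ or $6$. To go further we use a little more smoothness, which the examples after \textbf{(A1)} also possess.
\begin{description}
\item[(A2):] $v_0\in C^4$, and its third and fourth derivatives are bounded by $\kappa$.
\end{description}

\begin{thm}
\label{Thm:MISE}
Assume \textbf{(A1)} and \textbf{(A2)}. Then
\[
\E\int(\hat f_n-f_0)^2\le n^{-\beta_d+o(1)},\qquad\beta_d=\min\Bigl(\frac4{d+3},\frac{17}{6d}\Bigr).
\]
\end{thm}

The proof has three steps. Theorem~\ref{Thm:Uniform}(b) places the estimator in a class much smaller than that of all convex functions, and this bounds its variance. Next, the estimator is nearly equivariant under smooth flows that preserve $f_0$, so its bias cannot oscillate rapidly. Finally, Proposition~\ref{Prop:Up} controls the slowly varying part of the error.

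For comparison, we record two lower bounds of a classical kind. Let $\tilde f_{n,V}$ be the kernel estimator whose kernel is the $N_d(0,V)$ density.

\begin{prop}
\label{Prop:Lower}
(a) Under \textbf{(A1)}, $\inf_V\E\int(\tilde f_{n,V}-f_0)^2\gtrsim n^{-4/(d+4)}$.

(b) When $d=5$, the worst-case risk of any estimator over the densities satisfying \textbf{(A1)} is at least of order $n^{-1/2}$ in integrated squared error, and $n^{-1/4}$ in the supremum norm.
\end{prop}

Since $\beta_d>4/(d+4)$ for $d\le9$, we conclude that under \textbf{(A1)} and \textbf{(A2)},
\[
\frac{\mathrm{MISE}(\hat f_n)}{\inf_V\mathrm{MISE}(\tilde f_{n,V})}\longrightarrow0\quad\text{at a polynomial rate, for }5\le d\le9 .
\]
Part~(b) shows that in dimension five no estimator can improve either of the last two exponents in Theorem~\ref{Thm:Uniform} over the class \textbf{(A1)}.

\section{Concluding discussion}
\label{Sec:Discussion}

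We have shown that the log-concave maximum likelihood estimator makes use of smoothness beyond that implied by its shape constraint. Several questions remain.
\begin{enumerate}
\item[(i)] For $d\ge10$ our bound is better than $n^{-5/(2d)}$, but it does not reach the kernel rate. A formal calculation with (\ref{Eq:Effective}) suggests that the MISE at a normal density is of order $n^{-1/2}+n^{-4/d}$ for all $d\ge5$, which would beat the kernel rate in all these dimensions. We have not proved this, and we do not claim that $\beta_d$ is sharp for $d\ge6$.
\item[(ii)] The mechanism described here requires $d\ge5$. It does not explain the simulations of \citet{CSS2008} in dimensions two and three, where the comparison is presumably one of constants.
\item[(iii)] Our comparison, like theirs, is with the Gaussian kernel. Higher-order kernels converge faster at very smooth densities, at the price of negative estimates and the choice of a bandwidth.
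\end{enumerate}

\appendix
\section{Glossary of terms and standard results}
\label{Sec:Glossary}

\paragraph{Averages.} Fix a smooth, even probability density $\varphi$ supported in $B(0,1/100)$, and put $\varphi_r=r^{-d}\varphi(\cdot/r)$ and $g_r=\varphi_r*g$. Let $S_r$ have Fourier multiplier $s(r\zeta)$, where $s$ is smooth and radial, equal to $1$ for $|\zeta|\le1$ and to $0$ for $|\zeta|\ge2$. A \emph{kernel at scale $r$} is a function bounded by $C_Dr^{-d}(1+|y|/r)^{-D}$ for every $D$. All functions and measures below have polynomial size in $n$, so the part of such a kernel at distances $\gg r$ contributes negligibly.

The Fourier transform of $\varphi$ exceeds $1/2$ on $|\zeta|\le50$. Dividing by it shows that for $\rho\le r$ we have $S_rg=k*g_\rho$, with $k$ a kernel at scale $r$. Likewise, $g_r=k*g_\rho$ up to a negligible term if $\rho\ll r$. If $\ell\ll L$, multiplication by a smooth bump of width $L$ enlarges the Fourier support of a function by $o(1/\ell)$, again up to a negligible term.

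The weight of width $R$ centred at $0$ is the probability density proportional to $\exp\{-(1+|y/R|^2)^{1/2}\}$, smoothly truncated at radius $R\log^2n$. Up to negligible terms, which we suppress,
\[
|D^i\chi|\lesssim R^{-i}\chi,\qquad \chi(y+h)\lesssim\chi(y)\quad(|h|\le R).
\]
Hence convolution with a kernel at scale $r\ll R$ is bounded in the norms $\|g\|_q=(\int\chi|g|^q)^{1/q}$. Also
\begin{equation}
\label{Eq:Upscale}
\sup|g_r|\lesssim(R/r)^d\sup_{\rm centres}\|g_L\|_1\qquad(L\ll r\le R).
\end{equation}

\paragraph{Convex functions.} If $v$ is convex, then
\begin{equation}
\label{Eq:Osc}
\osc_{B(y,r)}\nabla v\lesssim r^{1-d}\,\Delta v\{B(y,3r)\}.
\end{equation}
Indeed, after subtracting a supporting plane at $y$, the mean of $v$ on $B(y,3r)$ is at most twice the difference of its means on $B(y,3r)$ and $B(y,3r/2)$, and Green's formula bounds this difference. If $D^2U\ge-\kappa I$, then $|U|\le s$ on a ball of radius $2\sqrt s$ implies $|\nabla U|\lesssim\sqrt s$ on the concentric ball of half the radius, and midpoint convexity gives
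\begin{equation}
\label{Eq:Semi}
2U_r-U_{2r}-Cr^2\le U\le U_r+Cr^2 .
\end{equation}

\paragraph{Matrices.} The function $m$ is Lipschitz, $t/3\le m\le t$, and $m(G)=(\det G)^{1/d}$ when $|G^\circ|\le t(G)/10$. Taking $Z=-G^\circ/\{2d\,t(G)\}$ in its definition gives
\begin{equation}
\label{Eq:Matrix1}
|G^\circ|^2\lesssim t(G)\{t(G)-m(G)\}.
\end{equation}
If $H$ and $M/c$ are close to $I$ and $\det M\ge c^d$, then
\begin{equation}
\label{Eq:Matrix2}
|M-cI+cH^\circ|^2\lesssim c\{M:H-dc\,m(H)\}+c^2|H-I|^4 .
\end{equation}
To see this, let $G=H^{1/2}MH^{1/2}/\{c\,m(H)\}$. Then $\tr G-d\ge\tr G-d-\log\det G\gtrsim|G-I|^2$, while $m(H)H^{-1}=I-H^\circ+O(|H-I|^2)$.

\paragraph{Empirical processes.} Let $\mathcal F$ be a class of continuous functions bounded by $\sigma$ and vanishing outside a set $B$, let $\mu=nP(B)\ge1$, and put $W=\sup_{g\in\mathcal F}n(P-P_n)g$. The $i$th martingale difference of $W$ is at most $\sigma\{1_B(X_i)+P(B)\}$ in absolute value, so the inequality of \citet{F1975} gives
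\begin{equation}
\label{Eq:Conc}
\mathbb P\{|W-\E W|>C\sigma(\sqrt{\mu s}+s)\}\le2e^{-s}.
\end{equation}
Making the sample size Poisson changes $\E W$ by at most $\sigma\mu n^{-1/2}$. For a Poisson process, the expected supremum of the centred process increases with the intensity, by Jensen's inequality.

Bounded Lipschitz convex functions on a ball have uniform metric entropy $O(\rho^{-d/2})$ at radius $\rho$, and a bounded subset of $C^{3/2}$ has entropy $O(\rho^{-2d/3})$ \citep[Section~2.7]{VW1996}. If $\mathcal F$ has entropy $O\{(\sigma/\rho)^{d/2}\}$ and $d\ge5$, then chaining down to $\rho=\sigma\mu^{-2/d}$ gives $\E W\lesssim\sigma\mu^{1-2/d}$. Whenever we use these bounds for a continuum of locations, scales or linear maps, we apply them on a polynomially fine grid and extend by Lipschitz continuity.

\paragraph{Three quoted results.} If $\nu g\le\nu'g$ for all convex $g$, where $\nu,\nu'$ are compactly supported probability measures, then there are $Z\sim\nu$ and $Z'\sim\nu'$ with $\E(Z'|Z)=Z$ \citep{S1965}. The coupling may be chosen measurably in $(\nu,\nu')$ \citep{LV2017}. Every log-concave density satisfies $\int f\log f\ge\log\sup f-d$ \citep{BoM2011}. Finally, for log-concave $P$ and $d\ge4$, the expectation of $\sup_C|P_n(C)-P(C)|$ over convex sets $C$ is $O(n^{-2/(d+1)})$ \citep[Corollary~1]{KDR2019}. By the bounded differences inequality, this supremum is $\Op(n^{-2/(d+1)})$.

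\section{Proofs}
\label{Sec:Proofs}

\subsection{The dual variable and the preliminary rate}

\begin{prooftitle}{Proof of Proposition~\ref{Prop:Dual}}
The function $\hat v$ minimises $P_nv+\int e^{-v}$ over convex $v$. Differentiating along $\hat v+sg$, for $s\ge0$ and $g$ convex, and along $(1+s)\hat v$, gives the familiar relations $\hat Pg\le P_ng$ and $\hat P\hat v=P_n\hat v$ \citep[cf.][]{DSS2011}. Take a martingale coupling $Z\sim\hat P$, $Z'\sim P_n$. Jensen's inequality gives the first inequality in (\ref{Eq:Strong}), and the second compares Kullback--Leibler divergence with Hellinger distance.

The non-negative variable $\hat v(Z')-\hat v(Z)-\nabla\hat v(Z)\cdot(Z'-Z)$ has mean zero. Hence $\hat v$ is almost surely affine on $[Z,Z']$. With $Z_s=Z+s(Z'-Z)$, define $\MM$ by
\[
\int G:\MM=\E\int_0^1(1-s)(Z'-Z)^TG(Z_s)(Z'-Z)\,ds,
\]
where the expectation is over the coupling. Since $Z$ has a density and $Z'$ takes finitely many values, $Z_s$ has a density for $s<1$. Thus $\MM$ is a function, and $2\int\tr\MM=\E|Z'-Z|^2\le P_n|x|^2$.

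Taylor's formula along $[Z,Z']$ gives $(P_n-\hat P)g=\int\MM:D^2g$ for $g\in C^2$. It also gives $(P_n-\hat P)(\psi\hat v)=\Phi_\psi(\MM,\hat v)$, because $\hat v$ is affine on the segment. This proves the case of equality. For (\ref{Eq:KKT}), apply the first identity to $\psi w_r$, use $D^2w_r\ge-\Sigma_r$, and let $r\to0$; the gradients converge boundedly almost everywhere.
\end{prooftitle}

\begin{prooftitle}{Proof of Proposition~\ref{Prop:Apriori}}
Let $s_n=\sup\hat f_n$. Since $P_n\log\hat f_n=\hat P\log\hat f_n\ge\log s_n-d$, at least half of the data lie in the convex set $\{\hat f_n\ge e^{-2d}s_n\}$, whose volume is at most $e^{2d}/s_n$. The probability that $d+1$ given observations span a simplex of volume at most $s$ is $O(s^{1/d})$, because one of them must then be within $O(s^{1/d})$ of the affine hull of its predecessors. Splitting half of the sample into disjoint simplices gives $\mathbb P(s_n>s)\le2^n(Cs^{-1/d})^{\lfloor n/(2d+2)\rfloor}$, and hence the moment bounds.

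The next step is the level set argument of \citet{KDR2019}. Let $\bar f=\max(\hat f_n,1/n)$. Its upper level sets are convex, so $(P_n-P)\log(\bar f/f_0)\prec n^{-2/(d+1)}$. Also $P_n\log(\bar f/f_0)\ge0$, while
\[
P\log(\bar f/f_0)\le2\int(\bar ff_0)^{1/2}-2\le-\int(\hat f_n^{1/2}-f_0^{1/2})^2+Cn^{-1/2}.
\]
This proves the Hellinger bound.

As $3/(2d)<2/(d+1)$, there is $c_0>0$ such that $\{x\in\cD_j:|U(x)|>n^{-c_0}\}$ has volume $\Op(n^{-c_0})$, for every $j$. For $x\in\cD_{j-1}$ we can therefore find $h$ and $h'$ of length at most $n^{-c_0/(2d)}$ such that $x\pm h$, $x+h'$ and $x+2h'$ all avoid this set. Midpoint convexity of $\hat v$ then gives $|U(x)|\prec n^{-c_0/d}$.

We improve this by iteration. Fix $x$, and write $p=f_0(x)$ and $\epsilon=\epsilon_x$. Suppose that $|U|\prec s$ within every fixed distance of $x$, where $\epsilon\le s\ll1$. Then $|\nabla U|\prec\sqrt s$. For small $\tau>0$ let $\chi$ have width $R=n^\tau\sqrt s$, here in the original coordinates. The case of equality in (\ref{Eq:KKT}), together with $U(\hat f_n-f_0)\le0$, gives
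\[
\kappa^{-1}\int\chi\tr\MM\le(P-P_n)(\chi U)+\Op(n^{-\tau})\int\chi\tr\MM .
\]
The support of $\chi$ is covered by $\Op(1)$ balls of radius $R$, each containing about $(R/\epsilon)^d$ observations. On each, $U$ is semiconvex and $\Op(R^2)$. The chaining bound and (\ref{Eq:Conc}) therefore give $(P-P_n)(\chi U)\prec p\epsilon^2$, and so
\begin{equation}
\label{Eq:Mmass}
\int\chi\tr\MM\prec p\epsilon^2 .
\end{equation}
For $r=n^{-\tau}\sqrt s$, or twice this, it follows that
\[
|(f_0-\hat f_n)_r|\le|\dv\dv\MM_r|+|(P_n-P)_r|\prec p(R/r)^d(\epsilon/r)^2 .
\]
The left side equals $f_0|U_r+\Op(s^2+sr)|$. By (\ref{Eq:Semi}),
\[
|U|\prec n^{-2\tau}s+s^{3/2}+n^{(2d+2)\tau}\epsilon^2/s .
\]
A bounded number of repetitions gives $|U|\prec n^{(d+2)\tau}\epsilon$. As $\tau$ is arbitrary, $|U|\prec\epsilon$, and (\ref{Eq:Mmass}) with $s=\epsilon$ gives the last assertion.
\end{prooftitle}

\subsection{Transplanting and linearisation}

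Write $\langle G\rangle=\sup_{y,z}|G(y)-G(z)|/(1+|y-z|)^{1/2}$.

\begin{lemma}
\label{Lem:Product}
Suppose that $r\delta(r)^2\prec\Gamma$ for $1\le r\le\rho$, where $\Gamma\ge1$ and $\rho\le\Lambda$.
\begin{enumerate}
\item[(a)] $|\nabla u(y)-\nabla u(z)|\prec\{\Gamma(1+|y-z|)\}^{1/2}$ for $|y-z|\le\rho$.
\item[(b)] If $G$ is supported in a ball of radius $L\ge\rho$ and $\rho\le\rho'\le10\rho$, then $\int(G-S_{\rho'}G):M\prec\Gamma^{1/2}\langle G\rangle L^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{Eq:Window}), $M$ and $H$ have mass $\Op(\Gamma^{1/2})$ on unit balls.

(a) By (\ref{Eq:Osc}), $|\nabla u-S_1\nabla u|\prec\Gamma^{1/2}$. Moreover $|(S_r-S_{2r})\nabla u|\lesssim r\delta(r)$, and $S_r\nabla u$ has Lipschitz constant $O(\delta(r))$. Sum over dyadic $r$ up to $1\vee|y-z|$.

(b) The term $G-S_1G$ is $O(\langle G\rangle)$, and it is integrated against mass $\Op(\Gamma^{1/2}L^d)$. For $1\le r\le r'\le2r$, the function $(S_r-S_{r'})G$ has integral zero. It can be written as $\varphi_{r\wedge\rho}*k*G$, where $k$ is a kernel at scale $r$ with integral zero, so that $\int|k*G|\lesssim r^{1/2}\langle G\rangle L^d$. Its contribution is thus $O\{r^{1/2}\delta(r\wedge\rho)\langle G\rangle L^d\}$, and $O(\log n)$ such terms make up the rest.
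\end{proof}

\begin{prooftitle}{Proof of Proposition~\ref{Prop:Transplant}}
Translate so that $y=y'=0$, and put $w=u-S_\ell u$. We first record bounds on $w$.

In case (a), positivity shows that the means of $M$ and $H$ on balls of radius $L$ are $\Op\{(r_0/L)^d\}$. By (\ref{Eq:Osc}), $|w|\prec\sigma:=r_0^2$. Tile $B(0,L)$ by cubes of side $\ell$, and on each cube let $\bar w$ be the supremum of $|\nabla w|+|w|/\ell$, rounded up to an integer. This supremum is bounded by a rapidly convergent weighted sum of the oscillations of $\nabla u$ on concentric balls of radii $2^i\ell$. So, again by (\ref{Eq:Osc}), the mean of $\bar w$ on $B(0,L)$ is $\Op\{\ell(r_0/L)^d\}$.

In case (b), Lemma~\ref{Lem:Product}(a) gives $\langle\nabla w\rangle\prec\Gamma^{1/2}$ on $B(0,L)$, with $|\nabla w|\prec(\Gamma\ell)^{1/2}$ and $|w|\prec\sigma:=\Gamma^{1/2}\ell^{3/2}$.

\emph{Step 1: reduction to finitely many classes.} Consider the deterministic set of all functions $u$ that are bounded by $n$, vanish outside the initial window, make $u+|\cdot|^2/2$ convex inside it, and satisfy the bounds just listed with a factor $n^\tau$. With high probability it contains the actual $u$. Give each of its members a label, consisting of a continuous matrix function $\Sigma$ with
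\[
\Sigma-n^{-10}I\le I+D^2S_\ell u\le\Sigma\quad\text{on }B(0,L),
\]
together with $\bar w$ in case (a). Since $S_\ell u$ is band-limited, on each cube it is determined to this accuracy by its Taylor polynomial of degree $O(\log n)$. Hence $\exp[\Op\{(L/\ell)^d\}]$ labels suffice. Let $\mathcal W$ be the set of functions $w$ that arise from a given label. Each of them satisfies $D^2w\ge-\Sigma$ on $B(0,L)$. For the label of the actual $u$, we have $\int\varphi_L\Sigma=H_L(0)+O(n^{-10})$, because $\ell\ll L$.

\emph{Step 2: comparison of gains.} Let $\Theta$ be a matrix with $\|\Theta^{\pm1}\|_{\rm op}\le3$ and $\det\Theta=(1-\iota)/(1+\iota)$, where $\iota$ is the larger of the values for the two windows. For $z\in\R^d$ put
\[
w^z(y)=w(\Theta(y-z)),\qquad\psi_z(y)=\varphi_L(y)\varphi_L(\Theta(y-z)),
\]
and define
\[
W=\sup_{w\in\mathcal W}\Bigl(-\int\varphi_Lw\,d\xi\Bigr),\qquad W_z'=\sup_{w\in\mathcal W}\Bigl(-\int\psi_zw^z\,d\xi'\Bigr).
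\]
Note that $\psi_z=0$ for $|z|>L$. By (\ref{Eq:Conc}) and a union bound over labels, $W$ and $L^dW'_z$ are within $\Op(\sigma\ell^{-d/2})$ of their expectations, uniformly in $\Theta$ and $z$. Poissonisation costs only $\Op(\sigma n^{-1/2})$.

The Poisson expectation of $W$ is at most its value for the constant intensity $1+\iota$. That of $W'_z$ is at least its value for the constant intensity $1-\iota$. The substitution $\tilde y=\Theta(y-z)$ turns the latter intensity into $1+\iota$, and the integrand into $\varphi_L(z+\Theta^{-1}\tilde y)\varphi_L(\tilde y)w(\tilde y)$. The first factor has integral one with respect to $z$, and an integral of suprema is at least the supremum of the integrals. Therefore, for the label of the actual $u$,
\begin{equation}
\label{Eq:Gain}
\cE(0)\le W\le\int W'_z\,dz+\Op(\sigma\ell^{-5/2}).
\end{equation}
In both cases $\sigma\ell^{-5/2}\le\eta$.

\emph{Step 3: the dual bound.} Applying (\ref{Eq:KKT}) in the second window gives
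\[
W'_z\le\int\psi_z(y)\,M'(y):\Theta^T\Sigma(\Theta(y-z))\Theta\,dy+\sup_{w\in\mathcal W}\Bigl\{|\Phi_{\psi_z}(M',w^z)|+\Bigl|\int\psi_zw^zF'\Bigr|\Bigr\}.
\]
The integral of the first term over $z$ is $(\det\Theta)^{-1}M_L'(0):\Theta^T(\int\varphi_L\Sigma)\Theta$.

In case (a), we bound the other two terms using $\bar w$, which does not depend on $w\in\mathcal W$, and then integrate over $z$. The result is $\Op\{(r_0/L)^{2d}\ell/L+(r_0/L)^d\ell^2\Lambda^{-2}\}=\Op(\eta)$.

In case (b), the function $G=2\nabla\psi_z\otimes\nabla w^z+w^zD^2\psi_z$ has $\langle G\rangle\prec\Gamma^{1/2}L^{-2d-1}$. As $w^z$ has no frequencies below $1/(3\ell)$, both $S_{10\ell}G$ and $S_{10\ell}(\psi_zw^z)$ are negligible. By Lemma~\ref{Lem:Product}(b), the $\Phi$ term therefore contributes $\Op(\Gamma/L)$. In the last term we may use (\ref{Eq:Window}) to replace $F'$ by $\Lambda'^{-4}(u'-S_{10\ell}u')+\Op(\omega^5\Lambda^{-5/2})$. It then contributes $\Op(\sigma^2\Lambda^{-4}+\sigma\omega^5\Lambda^{-5/2})=\Op(\eta)$.

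\emph{Step 4: choice of $\Theta$.} Let $A_1,A_2\in\mathcal A$ attain the minima defining $m(H_L(0))$ and $m(M'_L(0))$. For a rotation $O$ let $\Theta_O=A_1^{1/2}OA_2^{1/2}$. The average of $M'_L(0):\Theta_O^TH_L(0)\Theta_O$ over all rotations is $d\,m(M'_L(0))\,m(H_L(0))$, so some $O$ gives no more than this. Take for $\Theta$ the multiple of $\Theta_O$ with the required determinant. The scalar factors are $1+O(\iota)=1+O(1/L)$, and their effect is $\Op(\eta)$. This proves (\ref{Eq:TwoPoint}).

\emph{Step 5: the size of $c_L$.} The upper bound follows from (\ref{Eq:Window}). For the lower bound, place a copy of a fixed smooth non-negative bump in each unit lattice cube that contains no observation, and call the sum $w$. Each cube is empty with probability bounded away from zero. The martingale argument for (\ref{Eq:Conc}) thus gives $(w\xi)_L\le-c_0$ with high probability, for a constant $c_0>0$. On the other hand, $\dv\dv M=\xi+F$ gives
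\[
(w\xi)_L\ge-C\tr M_L-CL^{-1}\sup\tr M_L-\Op(\Lambda^{-2}).
\]
Since $\sup\tr M_L\prec L^{1/2}$, it follows that $\tr M_L$, and hence $c_L$, is bounded below.
\end{prooftitle}

\begin{prooftitle}{Proof of Proposition~\ref{Prop:Linear}}
The case of equality in (\ref{Eq:KKT}) with $\psi=\chi_L$, and integration by parts in $\dv\dv M_L=(\xi+F)_L$, give respectively
\begin{align}
\int\chi\,\{\tilde u(\xi+F)\}_L&=-\int\chi\tr M_L+\Phi_{\chi_L}(M,\tilde u),\label{Eq:Id1}\\
\int\chi\,\tilde u_L(\xi+F)_L&=\int\chi\,M_L:D^2u_L+\Phi_\chi(M_L,\tilde u_L).\label{Eq:Id2}
\end{align}
The product of $S_\ell\tilde u$ and a translate of $\varphi_L$ is unchanged by $S_{\ell/4}$, up to a negligible term. So (\ref{Eq:Window}) gives
\begin{equation}
\label{Eq:Noise}
|(\tilde u\xi)_L+\cE|+|\tilde u_L\xi_L|\prec\ell^{-5/2}\sup|\tilde u| .
\end{equation}

(a) Non-negativity follows from $m\le t$. We have $\Phi_{\chi_L}(cI,\tilde u)=-c\int\chi\Delta u_L=-dc\int\chi\{t(H_L)-1\}$. Insert this, (\ref{Eq:Noise}) and the bound $\cE\le dc\,m(H_L)+\Op(\eta)$ into (\ref{Eq:Id1}).

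(b) Subtracting (\ref{Eq:Id1}) from (\ref{Eq:Id2}) gives
\[
\int\chi\,M_L:H_L=-\int\chi\,[\tilde u,\xi+F]+2\int\nabla\chi\cdot[M,\nabla u]+\int D^2\chi:[M,\tilde u],
\]
and the first claim follows from (\ref{Eq:Noise}). Hence $\int\chi\{M_L:H_L-dc\,m(H_L)\}\le\Op(\eta+\mathcal R)$. If $\delta(L)\prec n^{-a}$, then $H_L$ and $M_L/c$ are uniformly close to $I$, and $(\det M_L)^{1/d}=m(M_L)\ge c$. Now apply (\ref{Eq:Matrix2}).

(c) Since $L\gg1$, we may replace $u_L$ by $S_1u_L$. By (\ref{Eq:Effective}), for $|\alpha|\le2$ the function $\Lambda^{|\alpha|-2}\partial^\alpha S_1u_L$ is obtained by applying the multiplier
\[
\frac{\Lambda^{|\alpha|-2}(i\zeta)^\alpha s(\zeta)}{c(1-1/d)|\zeta|^4+\Lambda^{-4}}
\]
to the right-hand side of that equation. Split it into $O(\log n)$ dyadic pieces at scales $1\le r\le\Lambda$, the last containing all frequencies below $1/\Lambda$. As $1\prec c\prec1$, the piece at scale $r$ is $\Op(r^2)$ times convolution with a kernel at scale $r$, and its composition with $\dv\dv$ is $\Op(1)$ times such a convolution. The three terms in (\ref{Eq:Effective}) therefore contribute $r^2(r\vee L)^{-5/2}\le L^{-1/2}$, then $\|N\|$, and finally $\omega^5\Lambda^{-1/2}\le L^{-1/2}$. The bound for $M_L-cI=N-cH_L^\circ$ follows.
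\end{prooftitle}

\subsection{The two iterations}

\begin{prooftitle}{Proof of Proposition~\ref{Prop:Down}}
Put
\[
\theta=\frac1{4d},\qquad a=\frac{\gamma\theta^2}{10},\qquad b'=\frac a{4d},\qquad b=\min\Bigl(\frac{b'}{10d},\gamma^2\Bigr).
\]

\emph{Step 1: estimates in terms of the excess.} Suppose that $\delta(r_0)\prec1$ for some $r_0\in[\omega,\Lambda]$, and let $\chi$ have width $R\gg r_0$. Set $\ell=r_0^{1-\theta}$ and $L_1=r_0^{1-\theta^2}$. For each $L\in[L_1,r_0\wedge\Lambda_*]$, case (a) of Proposition~\ref{Prop:Transplant} applies with $\eta\lesssim r_0^{-\theta/4}$. Define $c,g_M,g_H$ using $L=L_1$, and put
\[
\tilde M=M-cI,\qquad Y=\int\chi\,(g_M+g_H),\qquad w=u-S_{r_0}u .
\]
Then $Y\prec1$. By (\ref{Eq:Matrix1}),
\begin{equation}
\label{Eq:Huber}
|\tilde M_{L_1}|\prec g_M+g_M^{1/2},\qquad|H_{L_1}^\circ|^2\lesssim t(H_{L_1})\,g_H .
\end{equation}
In particular, for any $g$,
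\begin{equation}
\label{Eq:Pair}
\int\chi|g||\tilde M_{L_1}|\prec Y\sup|g|+Y^{1/2}\|g\|_2 .
\end{equation}
Since $M$ is positive semidefinite, for any compactly supported $G$ we also have
\begin{equation}
\label{Eq:Replace}
\Bigl|\int G:(\tilde M-\tilde M_{L_1})\Bigr|\prec\int(1+|\tilde M_{L_1}(y)|)\osc_{B(y,L_1)}G\,dy .
\end{equation}

Let $\rho\in[L_1,r_0]$ be any scale with $\delta(\rho)\prec1$, and let $o(y)=L_1+\osc_{B(y,L_1)}\nabla u$. By (\ref{Eq:Osc}), $\sup o\prec\rho$ and $\|o\|_1\prec L_1$. Hence
\begin{equation}
\label{Eq:Small}
\int\chi\,(1+|\tilde M_{L_1}|)\,o\prec L_1+\rho Y,\qquad\|o\|_2^2\prec\rho L_1 .
\end{equation}
We claim that
\begin{equation}
\label{Eq:Korn}
\begin{gathered}
\|D^2w_{L_1}\|_1\prec Y^{1/2},\qquad r_0^{-1}\|\nabla w\|_2+r_0^{-2}\|w\|_2\prec(Y+L_1/r_0)^{1/2},\\
\sup_{|h|\le\rho}\|\nabla w(\cdot+h)-\nabla w\|_2\prec\rho(Y+L_1/\rho)^{1/2}.
\end{gathered}
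\end{equation}
Indeed, the identity $\dv\dv H^\circ=(1-1/d)\Delta^2u$ gives $w_{L_1}=k_0*H^\circ_{L_1}$. Here $k_0$ has Fourier transform proportional to $\{1-s(r_0\zeta)\}\zeta\otimes\zeta/|\zeta|^4$, so that $|D^ik_0(y)|\lesssim|y|^{2-d-i}(1+|y|/r_0)^{-D}$. The first claim follows from $\int|S_1D^2k_0|\lesssim\log n$ and $\|H^\circ_{L_1}\|_1\prec Y^{1/2}$. For the others, (\ref{Eq:Huber}) and Cauchy--Schwarz give
\[
|k*H^\circ_{L_1}|^2\lesssim\{|k|*t(H_{L_1})\}(|k|*g_H).
\]
By the divergence theorem, the integral of $t(H_{L_1})$ over a ball of radius $r$ is $\Op\{r^{d-1}(r\vee\rho)\}$. We sum over dyadic annuli, radii below $n^{-10}$ being immaterial. For $k=\nabla k_0$ or $k_0/r_0$, both $\int|k|$ and $|k|*t(H_{L_1})$ are then $\Op(r_0)$. For $k=\nabla k_0(\cdot+h)-\nabla k_0$, which is $O(\rho|y|^{-d})$ when $|y|\ge2\rho$, both are $\Op(\rho)$. This proves the claims for $w_{L_1}$, and we pass to $w$ using $|\nabla w-\nabla w_{L_1}|\prec o$ and $|w-w_{L_1}|\prec L_1r_0$.

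Finally, let $q=|\nabla\tilde u|/R+|\tilde u|/R^2$, and suppose that $\sup q\prec1$. Combining (\ref{Eq:Pair})--(\ref{Eq:Small}), with $\rho=r_0$, gives
\begin{equation}
\label{Eq:Flux}
\Phi_{\chi_{L_1}}(\tilde M,\tilde u)\prec Y\sup q+Y^{1/2}\|q\|_2+(L_1+r_0Y)/R .
\end{equation}

\emph{Step 2: the largest scales.} Take $r_0=\Lambda$, $R=\omega\Lambda$ and $\tilde u=u$, and put $Y_0=\Lambda^{-4}\|u\|_2^2$. By (\ref{Eq:Window}) and (\ref{Eq:Korn}), $\sup q\prec1/\omega$ and $\|q\|_2\prec\omega^{-1}(Y+Y_0+\Lambda^{-\theta^2})^{1/2}$. Also $\int\chi_{L_1}uF\ge c_0Y_0-\Op(\omega^5\Lambda^{-1/2})$. Proposition~\ref{Prop:Linear}(a) and (\ref{Eq:Flux}) give
\[
Y+Y_0\prec\omega^{-1}(Y+Y_0)+\Lambda^{-\theta^2},
\]
so $Y+Y_0\prec\Lambda^{-\theta^2}$. By (\ref{Eq:Huber}) and (\ref{Eq:Korn}), $\|\tilde M_{L_1}\|_1+\|D^2u_{L_1}\|_1\prec\Lambda^{-\theta^2/2}$ for every centre. For $\Lambda_*\le r\le\Lambda$ and $\gamma$ small, (\ref{Eq:Upscale}) now gives $\delta(r)\prec\omega^{11d}\Lambda^{-\theta^2/2}\le n^{-a}$.

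\emph{Step 3: induction.} Suppose that $\delta(r_0)\prec n^{-a}$, where $\omega\le r_0\le\Lambda_*$. It suffices to deduce the same bound for $r_0n^{-b}\le r\le r_0$.

Take $R=r_0n^b$, and let $\tilde u$ be $u$ minus the tangent plane of $S_{r_0}u$ at the centre of $\chi$. We have $|D^2S_{r_0}u|\prec n^{-a}$, $|\nabla w|\prec r_0$ and $|w|\prec r_0^2$. With (\ref{Eq:Korn}), these give $\sup q\prec n^{-b}$ and $\|q\|_2\prec n^{-a}+n^{-b}Y^{1/2}$. Each of $\eta$, $L_1/r_0$, $\ell^{-5/2}\sup|\tilde u|$ and $\sup|\tilde u|\sup|F|$ is $\Op(n^{-10a})$. Proposition~\ref{Prop:Linear}(a) and (\ref{Eq:Flux}) give
\[
Y\prec n^{-b}Y+n^{-a}Y^{1/2}+n^{-10a},
\]
so $Y\prec n^{-2a}$, and therefore $\|\tilde M_{L_1}\|_1+\|D^2u_{L_1}\|_1\prec n^{-a}$. At the intermediate scale $L=r_0n^{-b'}$, (\ref{Eq:Upscale}) gives
\[
\delta(L)\prec n^{d(b+b')-a}\le n^{-0.7a}.
\]

We may now use Step 1 with $\rho=L$, and Proposition~\ref{Prop:Linear}(b) at scale $L$. The covariance is
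\[
[M,\nabla u](y)=\int\varphi_L(z-y)\tilde M(z)\{\nabla u(z)-\nabla u_L(y)\}\,dz .
\]
The difference in braces is $\Op(L)$, and by (\ref{Eq:Korn}) we have $\|\nabla u(\cdot+h)-\nabla u\|_2\prec Ln^{-a}$ for $|h|\le L$. Apply (\ref{Eq:Replace}) for each $y$, and then (\ref{Eq:Pair}) and (\ref{Eq:Small}), to obtain
\[
\|[M,\nabla u]\|_1\prec L_1+LY+Y^{1/2}Ln^{-a}\prec Ln^{-2a}.
\]
The same argument applied to $\tilde u$, whose gradient is $\Op(R)$ pointwise and $\Op(Rn^{-a})$ in $\|\cdot\|_2$, gives $\|[M,\tilde u]\|_1\prec RLn^{-2a}$. Thus $\mathcal R\prec n^{-2a-b'}$, and
\[
\|N\|_2^2\prec n^{-2.8a}+n^{-2a-b'}\lesssim n^{-2a-b'}
\]
for every centre. By Proposition~\ref{Prop:Linear}(c) and (\ref{Eq:Upscale}), for $r_0n^{-b}\le r\le r_0$,
\[
\delta(r)\prec n^{2db}\,n^{-a-b'/2}\le n^{-a}.
\]
This completes the induction, which has at most $1/b$ steps.
\end{prooftitle}

\begin{prooftitle}{Proof of Proposition~\ref{Prop:Up}}
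With $b$ as above, let $K=n^b$ and $\Gamma(r)=\omega^{2d+6}K^{\lceil\log r/\log\omega\rceil}$. Then $K\Gamma(r/\omega)=\Gamma(r)$, and $\Gamma(r)\le\omega^{2d+8}$ for $r\le\Lambda$ because $b\le\gamma^2$. We prove that $r\delta(r)^2\prec\Gamma(r)$. For $r\le\omega^3$ this follows from Proposition~\ref{Prop:Down} and the positivity of $M$ and $H$.

Let $\omega^3<R\le\Lambda_*$, $L=R/K$ and $\ell=L/\omega$, and suppose that the claim holds for $r\le L$. Write $\Gamma=\Gamma(L)$. Case (b) of Proposition~\ref{Prop:Transplant} applies with
\[
\eta=\{\Gamma(\ell)+\omega^2\}/L\le2\Gamma/R .
\]
Let $\tilde u$ be $u$ minus a tangent plane at the centre of $\chi$. Using Lemma~\ref{Lem:Product}(a) in steps of length $L$, we find that $|\nabla\tilde u|\prec R(\Gamma/L)^{1/2}$ and $|\tilde u|\prec R^2(\Gamma/L)^{1/2}$. We estimate the four terms of $\mathcal R$ in turn.

First, $R\ell^{-5/2}\sup|\tilde u|\prec\Gamma^{1/2}K^3\omega^{5/2}\le\Gamma$.

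Second, $\sup|N|\prec\delta(L)$, so Proposition~\ref{Prop:Linear}(c) and Lemma~\ref{Lem:Product}(a) give $|\nabla u|\prec\Lambda(\Gamma/L)^{1/2}$. Bounding a covariance by the product of the oscillations, and using (\ref{Eq:Window}),
\[
R\,|[\tilde u,F]|\prec R^2(\Gamma L)^{1/2}\bigl\{\Lambda^{-3}(\Gamma L)^{1/2}+\omega^5\Lambda^{-5/2}\bigr\}\lesssim\Gamma .
\]

Third, $[M,\nabla u](y)$ is the integral of $M-c_LI$ against $G=\varphi_L(\cdot-y)\{\nabla u-\nabla u_L(y)\}$. Here $\langle G\rangle\prec\Gamma^{1/2}L^{-d}$ and $\int|G|\prec(\Gamma L)^{1/2}$. The part $G-S_LG$ contributes $\Op(\Gamma)$ by Lemma~\ref{Lem:Product}(b), and $S_LG$ contributes $\Op\{(\Gamma L)^{1/2}\delta(L)\}=\Op(\Gamma)$.

Fourth, for $[M,\tilde u]$ both bounds on $G$ are multiplied by $R$, so $[M,\tilde u]\prec R\Gamma$.

Thus $\mathcal R\prec\Gamma/R$. By Proposition~\ref{Prop:Down}, also $\delta(L)^4\prec n^{-2a}\Gamma/L\le\Gamma/R$. Parts (b) and (c) of Proposition~\ref{Prop:Linear}, with (\ref{Eq:Upscale}), now give $\delta(R)^2\prec\Gamma/R+1/L\lesssim\Gamma(R)/R$. This completes the induction, which again has a bounded number of steps.

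For the last assertion, take $R$ to be the smaller of the two values of $\Lambda_*$, which are comparable. Proposition~\ref{Prop:Linear}(b) in the first window, and (\ref{Eq:TwoPoint}) for the pair of windows, give
\[
\int\chi\,M_L:H_L\le d\,c_L'\int\chi\,m(H_L)+\Op(\Gamma/R).
\]
Hence $c_L\le c'_L+\Op\{(\Gamma/L)^{1/2}\}$, and the windows may be interchanged. In each window $c_L$ is within $\Op\{(\Gamma/L)^{1/2}\}$ of the minimising constant in $\delta(\Lambda_*)$, and $(\Gamma/L)^{1/2}\lesssim\omega^{d+10}\Lambda^{-1/2}$.
\end{prooftitle}

\begin{prooftitle}{Completion of the Proof of Theorem~\ref{Thm:Uniform}}
It suffices to use base points in a polynomially fine grid. Apply Proposition~\ref{Prop:Linear}(c) with $L=\Lambda_*$ and $\sup|N|\prec\delta(L)$, together with Proposition~\ref{Prop:Up} and Lemma~\ref{Lem:Product}(a). For $y,z\in B(0,\Lambda)$, this gives
\[
|u(y)|\prec\omega^C\Lambda^{3/2},\qquad|\nabla u(y)|\prec\omega^C\Lambda^{1/2},\qquad|\nabla u(y)-\nabla u(z)|\prec\omega^C(1+|y-z|)^{1/2},
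\]
where $C$ depends only on $d$. Since $\gamma$ is arbitrary, the factors $\omega^C$ may be dropped. The function $u(y)-\Lambda^4U(x+Ty)$ vanishes to first order at $0$ and has Hessian $O(\Lambda^{-1/2})$ on this ball, so it satisfies the same bounds. Returning to the original coordinates proves (a), and proves (b) for $|x-x'|\lesssim\epsilon_x^{1/2}$. At larger distances (b) follows from (a).

If $\hat v$ is affine on a segment of length $s\le1$, then the derivative of $U$ along it changes by at least $s/\kappa$. By (b), $s^2\prec\epsilon_x(\epsilon_x+s)$, which proves (c).

On $\cD$, part (a) gives $|\hat f_n-f_0|\prec f_0\epsilon_x^{5/4}\lesssim n^{-5/(4d)}$, and $\cD$ has volume $\Op(1)$. On its boundary $\hat f_n\le2n^{-3/(2d)}<\hat f_n(0)$ with high probability. By log-concavity the same bound holds outside $\cD$, which proves the uniform rate. It also gives, by Proposition~\ref{Prop:Apriori},
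\begin{equation}
\label{Eq:Tail}
\int_{\R^d\setminus\cD}(\hat f_n-f_0)^2\prec n^{-3/(2d)-2/(d+1)}\le n^{-3/d}.
\end{equation}
We may take expectations because $\int\hat f_n^2\le\sup\hat f_n$, which has a bounded second moment.
\end{prooftitle}

\subsection{The mean integrated squared error}

\begin{prooftitle}{Proof of Theorem~\ref{Thm:MISE}}
We work in the original coordinates. Fix $x\in\cD$, and put
\[
B=B(x,3),\qquad p=f_0(x),\qquad\epsilon=\epsilon_x,\qquad\sigma=\epsilon^{2d/(d+3)},\qquad\alpha=\epsilon^{5/12}.
\]
Let $\E^*$ denote expectation restricted to the event that each estimator involved has $|U|\le1$ on $B(x,4)$. The complement of this event has negligible probability. We show that
\begin{equation}
\label{Eq:Local}
\E^*\int_{B(x,1)}U^2\prec\sigma^2+\epsilon^{17/6}\lesssim(np)^{-\beta_d}.
\end{equation}
This suffices, by (\ref{Eq:Tail}), because $(\hat f_n-f_0)^2\prec p^2U^2$ on $B$ and $\Op(1)$ unit balls cover $\cD$.

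\emph{Step 1: variance.} The idea that the variance of such an estimator is governed by metric entropy is due to \citet{KPR2023}. We apply it to the small class supplied by Theorem~\ref{Thm:Uniform}. Condition on which observations lie in $B$ and on the values of all the others. The remaining $\nu=n^{1+o(1)}p$ observations are independent with law $Q=P(\cdot|B)$, and we write $Q_\nu$ for their empirical measure. For any $v$,
\[
P_n(v-v_0)=(\nu/n)\{\Psi(v)+(Q_\nu-Q)(v-v_0)\},
\]
where the functional $\Psi$ is fixed by the conditioning.

Let $\mathcal V$ be the set of functions $\hat v$ produced by configurations in $B$ for which the bounds of Theorem~\ref{Thm:Uniform} hold with a factor $n^\tau$, and $\sup\hat f_n+P_n|v_0|\le n$. On $B$, each corresponding $U$ is within $\Op(\epsilon^2)$ of $U_\epsilon$, whose $C^{3/2}$ norm is $\Op(\epsilon^{1/2})$. Also $\Psi$ is polynomially bounded on $\mathcal V$, because $-\log\sup\hat f_n-P_nv_0\le P_nU\le0$. We can therefore partition $\mathcal V$ into cells on each of which $v$ varies by at most $\sigma$, uniformly on $B$, and $\Psi$ varies by at most $\sigma^2$. The logarithm of the number of cells is
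\[
\Op\{(\epsilon^{1/2}/\sigma)^{2d/3}\}=\Op(\nu\sigma^2).
\]

Choose $v_i$ in cell $i$. Let $W_i$ be the infimum of $(Q_\nu-Q)(v-v_i)$ over that cell, let $\mu_i$ be its conditional expectation, and let $\Delta_{ij}=\|v_i-v_j\|_{L^2(B)}$. The bounded differences inequality and Bernstein's inequality give, simultaneously for all $i,j$,
\[
W_i-\mu_i\prec\sigma^2,\qquad(Q_\nu-Q)(v_i-v_j)\prec\sigma\Delta_{ij}+\sigma^2 .
\]
Call a configuration good if it satisfies these bounds and those defining $\mathcal V$. If a good configuration has its estimator in cell $i$, then applying (\ref{Eq:Strong}) to all $v$ in cell $j$ gives
\[
\Psi(v_j)+\mu_j-\Psi(v_i)-\mu_i\ge n^{-o(1)}(\Delta_{ij}-C\sigma)_+^2-\Op(\sigma\Delta_{ij}+\sigma^2).
\]
If a second good configuration has its estimator in cell $j$, we may add the inequality with $i$ and $j$ interchanged, and obtain $\Delta_{ij}\prec\sigma$. Consequently, for two samples from $P$ that agree outside $B$ but are otherwise coupled in any way,
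\begin{equation}
\label{Eq:Var}
\|U-U'\|_{L^2(B)}\prec\sigma .
\end{equation}

\emph{Step 2: near equivariance.} Fix a coordinate vector $e_i$, and a smooth divergence-free vector field $h$ that is compactly supported in $B$ and equals $e_i$ on $B(x,2)$. Let $\Pi_s$ be the flow of $ph/f_0$. It preserves $P$, and the derivatives of $ph/f_0$ up to order three are $\Op(1)$. Thus $\Pi_sX_1,\ldots,\Pi_sX_n$ is again a sample from $P$, and we mark the associated objects with a superscript $s$.

For $|s|\ll1$ put $\tilde v=v_0+U\circ\Pi_{-s}$. Then $e^{-\tilde v}$ is a density, and $\tilde v=\hat v$ outside $B$. With high probability the two samples have the same convex hull, which contains $B(x,4)$. By the chain rule, $D^2U\ge-A$, Theorem~\ref{Thm:Uniform}(a) and \textbf{(A2)}, on $B$ we have
\[
D^2\tilde v\ge A-(D\Pi_{-s})^T(A\circ\Pi_{-s})D\Pi_{-s}-\Op(|s|\epsilon^{3/4})I\ge sJ-\Op(s^2+|s|\epsilon^{3/4})I .
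\]
Here $J$ is a continuous matrix function supported in $B$, which depends neither on $s$ nor on the data. Apply (\ref{Eq:KKT}) to the moved sample with $\psi=1$ and $w=\tilde v$, extending $\hat v$ beyond the hull as the maximum of its affine pieces. Since $\int_{B(x,4)}\tr\MM^s\prec p\epsilon^2$,
\[
(P_n^s-\hat P^s)\tilde v\ge s\int\MM^s:J-\Op\{p\epsilon^2(s^2+|s|\epsilon^{3/4})\}.
\]
Because $P_n^s\hat v^s=\hat P^s\hat v^s$, the left side equals $P_nU-P_n^sU^s-\hat P^s(\tilde v-\hat v^s)$. The last of these terms is a Kullback--Leibler divergence, and is at least $n^{-o(1)}p\|U^s-U\circ\Pi_{-s}\|^2_{L^2(B)}$.

We now take expectations, noting that $P_nU$ and $\int\MM:J$ have polynomially bounded second moments. The terms $P_nU$ and $P_n^sU^s$ have the same law, and cancel. The expectation of $\int\MM^s:J$ does not depend on $s$, so it cancels when we add the inequalities for $s$ and $-s$. Combining the result with (\ref{Eq:Var}),
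\[
\E^*\|U-U\circ\Pi_s\|_{L^2(B)}^2\prec\sigma^2+\epsilon^2(s^2+|s|\epsilon^{3/4}).
\]

On $B(x,2)$ the flow moves points in the direction $e_i$ with speed $n^{\pm o(1)}$. Averaging over $|s|\le n^{o(1)}\alpha$, and changing variables from time to displacement, therefore bounds the mean square change in $U$ under translations by at most $\alpha$ in that direction. Let $\psi$ be a product of $d$ smooth univariate probability densities, each a rescaling of a fixed one to $[-\alpha,\alpha]$. Smoothing in one coordinate at a time gives
\begin{equation}
\label{Eq:High}
\E^*\int_{B(x,1)}(U-\psi*U)^2\prec\sigma^2+\epsilon^2\alpha^2=\sigma^2+\epsilon^{17/6}.
\end{equation}

\emph{Step 3: the slowly varying part.} Let $z\in B(x,1)$. By Theorem~\ref{Thm:Uniform}(a) and Bernstein's inequality,
\[
\psi*(P_n-\hat P)(z)=f_0(z)\bigl\{\psi*U(z)+\Op\bigl(\epsilon^{5/2}+\alpha\epsilon^{5/4}+(\epsilon/\alpha)^{d/2}\bigr)\bigr\},
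\]
and the error term is $\Op(\epsilon^{17/12})$. The left side equals $\int D^2\psi(z-z'):\MM(z')\,dz'$. Since $\epsilon^{1/2}\ll\alpha$, we may replace $\MM$ here by $S_{\sqrt\epsilon}\MM$.

Apply Proposition~\ref{Prop:Up} at base points $z'$ with $|z'-z|\le d\alpha$. Up to a power of $\omega$, which we discard because $\gamma$ is arbitrary, it gives
\[
S_{\sqrt\epsilon}\MM(z')=c\,n^{-2/d}f_0(z')^{1-2/d}\{\det A(z')\}^{1/d}A(z')^{-1}+\Op(p\epsilon^{9/4}),
\]
with a single random constant $c\prec1$. By \textbf{(A2)}, the first term oscillates by only $\Op(p\epsilon^2\alpha)$ over these points, and $\alpha\le\epsilon^{1/4}$. As $\int D^2\psi=0$ and $\int|D^2\psi|\lesssim\alpha^{-2}$, we conclude that
\[
|\psi*U(z)|\prec\epsilon^{9/4}\alpha^{-2}+\epsilon^{17/12}=2\epsilon^{17/12}.
\]
Together with (\ref{Eq:High}), this proves (\ref{Eq:Local}).
\end{prooftitle}

\begin{prooftitle}{Proof of Proposition~\ref{Prop:Lower}}
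(a) Let $g$ be the characteristic function of $f_0$, and $k(\zeta)=\exp(-\zeta^TV\zeta/2)$. The MISE of $\tilde f_{n,V}$ is
\[
(2\pi)^{-d}\int\bigl\{|g|^2(1-k)^2+n^{-1}(1-|g|^2)k^2\bigr\}.
\]
Since $|g|\ge1/2$ near the origin and $g$ is square integrable, this is at least $c_0(1\wedge|V|)^2+c_0n^{-1}|V|^{-d/2}-C/n$. Minimising over $|V|$ gives the result.

(b) Let $h=n^{-1/10}$. Perturb the standard normal density by $\pm c_0h^{5/2}g\{(x-x_i)/h\}$ on each of about $h^{-5}$ disjoint cubes in $[1,2]^5$, where $g$ is a smooth bump with integral zero. For small $c_0$, every choice of signs gives a density satisfying \textbf{(A1)}. Changing one sign moves the density by a squared Hellinger distance and a squared $L^2$ distance of order $c_0^2h^{10}=c_0^2/n$. Assouad's lemma \citep[Chapter~2]{T2009} gives a lower bound of order $h^5=n^{-1/2}$ for the squared error on $[1,2]^5$, and likewise one of order $h^{5/2}$ for the absolute error there. Both claims follow.
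\end{prooftitle}

\end{document}
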